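\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}
\def\core{\operatorname{core}}
\def\osc{\operatorname{osc}}
\def\Sh{\operatorname{Sh}}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\eps{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Domination from Within the Credal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\begin{abstract}
Is a lower probability on a finite space dominated by a member of its own credal set? I show that on five or
more points no continuous strictly proper additive scoring rule guarantees this, and that up to scale and offset
exactly one guarantees it for belief functions, namely the Brier score with Shapley weights. Without additivity,
there is an explicit continuous, strictly proper and truth-directed rule under which the lower envelope of any
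closed convex set of probabilities with more than one member is strictly dominated by the centroid of the set.
\end{abstract}

\maketitle

Fix $\Omega=\{1,\dots,n\}$ with $n\ge 2$, and write $\scr A$ for the set of events other than $\varnothing$ and
$\Omega$. Sums over $A$ will always range over $\scr A$. A credence function assigns a value in $[0,1]$ to each
event, with $0$ going to $\varnothing$ and $1$ to $\Omega$. The credence functions form a cube
$\scr C=[0,1]^{\scr A}$, which contains the set $\scr P$ of probabilities. A probability is regular if it is
positive on all singletons.

A scoring rule $s:\scr C\to[0,\infty]^\Omega$ gives the inaccuracy $s(c)(i)$ of $c$ in state $i$. It is strictly
proper if $E_ps(p)<E_ps(c)$ whenever $p\in\scr P$ and $c\ne p$, where expectations are computed with
$0\cdot\infty=0$. It is truth-directed if $s(c)(i)<s(c')(i)$ whenever $c\ne c'$ and
$|c(A)-1_A(i)|\le|c'(A)-1_A(i)|$ for all $A$. It is additive if
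$$
    s(c)(i)=\sum_A s_A(c(A),1_A(i))
$$
for some functions $s_A:[0,1]\times\{0,1\}\to[0,\infty]$, which may differ from event to event. Say that $p$
strictly dominates $c$ if $s(p)<s(c)$ in every state, and weakly dominates $c$ if $s(p)\le s(c)$ in every state.

Under a continuous strictly proper rule, additive or not, each non-probability is strictly dominated by some
probability (Pruss 2021). This leaves open whether the dominating probability is one that the agent takes
seriously. For the most familiar non-probabilities, that question has a precise meaning. A lower probability is
a credence function of the form
$$
    c_K(A)=\min_{p\in K}p(A),
$$
where $K\subseteq\scr P$ is non-empty, closed and convex. The largest credal set $K$ that yields a given lower
probability $c$ is its core,
$$
    \core(c)=\{p\in\scr P: p(A)\ge c(A)\text{ for all }A\}.
$$
An agent who moves to a probability outside the core violates one of her own bounds. Which scoring rules allow
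her to gain accuracy in every state without doing so?

Two further notions are needed. For $B\ne\varnothing$, let $u_B(A)$ be $1$ if $B\subseteq A$ and $0$ otherwise.
By M\"obius inversion, each $c\in\scr C$ is uniquely of the form $\sum_B m_Bu_B$ with real coefficients summing
to $1$. If all $m_B\ge0$, then $c$ is a belief function. Belief functions are lower probabilities, and
$\core(u_B)$ consists of the probabilities concentrated on $B$. The Shapley value of $c$ is the additive set
function
$$
    \Sh(c)(A)=\sum_B m_B\frac{|A\cap B|}{|B|}.
$$
For a belief function, it evidently belongs to the core. The Brier score with Shapley weights is
$$
    \beta(c)(i)=\sum_A\sigma_A\,(c(A)-1_A(i))^2,\qquad \sigma_A=(|A|-1)!\,(n-|A|-1)!.
$$

\begin{thm}\label{th:centroid}
Put $t(c)(i)=\sum_{A\ni i}(1-c(A))^2$ and $f(c)(i)=\sum_{A\not\ni i}c(A)^2$. The rule
$$
    r=(n-1)\max(t,f)+\min(t,f)
$$
is continuous, strictly proper and truth-directed. If $K\subseteq\scr P$ is closed and convex and has more than
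one member, then under $r$ the centroid of $K$ strictly dominates $c_K$.
\end{thm}

Here the centroid is taken with respect to Lebesgue measure on the affine hull of $K$. The rule $r$ splits the
ordinary Brier score $t+f$ into a penalty for doubting truths and a penalty for believing falsehoods, and gives
extra weight to whichever is larger. Truth-directedness matters in this result, since otherwise one could just
give very bad scores to the non-probabilities. The rule has a kink along $\scr P$ when $n\ge3$, and for $n\ge5$
some such failure of smoothness is unavoidable.

\begin{thm}\label{th:smooth}
Suppose $n\ge5$, and $s$ is strictly proper and is finite and continuously differentiable on a neighborhood in
$\scr C$ of some regular probability. Then some lower probability is not weakly dominated by any member of its
core. On the other hand, if $n\le4$, then under $\beta$ every lower probability $c\notin\scr P$ is strictly
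dominated by $\Sh(c)$, and $\Sh(c)\in\core(c)$.
\end{thm}

Continuous strictly proper additive rules need not be smooth: their components can even be singular functions.
Most of our work goes into the next result, which assumes neither smoothness nor any symmetry between events.

\begin{thm}\label{th:additive}
Suppose $n\ge5$ and $s$ is continuous, strictly proper and additive. The following are equivalent:
\begin{enumerate}
\item[(a)] every belief function is weakly dominated by a member of its core;
\item[(b)] every belief function $c\notin\scr P$ is strictly dominated by $\Sh(c)$;
\item[(c)] there are $\lambda>0$ and $g\in\R^\Omega$ such that $s(c)=\lambda\beta(c)+g$ for all $c\in\scr C$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:additive}
Suppose $n\ge5$ and $s$ is continuous, strictly proper and additive. Then some lower probability is not weakly
dominated by any member of its core.
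\end{cor}

Thus, on five or more points, a continuous strictly proper rule can offer every imprecise agent an improvement
within her own credal set, but only if it is non-additive. An example at the end shows that
Theorem~\ref{th:additive} fails for $n=4$.

The domination theorem for additive rules is due to Predd, et al.~(2009). Its non-additive version was announced
by Pettigrew (2022) and proved by Pruss (2021) and Nielsen (2022), and Pruss (2024) found the exact condition that
can replace continuity. None of these results locates the dominating probability in the core. Pruss allows
credences to be arbitrary real-valued set functions. Our necessary conditions apply to the restrictions of such
rules to $\scr C$, while $r$ and $\beta$ extend to strictly proper rules in his sense upon adding
$c(\varnothing)^2+(1-c(\Omega))^2$. Schoenfield (2017) and Berger and Das (2020) compare precise with imprecise
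credences in a different framework, in which accuracy is assigned to sets of credence functions.

The value $\Sh$ comes from Shapley (1953), and for belief functions it is the pignistic probability of Smets and
Kennes (1994). Charnes, et al.~(1988) showed that it is the least squares fit for the weights $\sigma_A$, and the
implication from (c) to (b) is a direct consequence. Least squares fits with other weights are studied by Ruiz,
et al.~(1998) and Faigle and Grabisch (2016). The new part of Theorem~\ref{th:additive} is the implication from
(a) to (c), whose hypothesis mentions neither the Shapley value, nor a quadratic loss, nor a best fit. That the
Shapley value of a lower probability lies in the core for $n\le4$, but not in general, is known (see Miranda and
Montes 2018). I include short proofs of these known facts.

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
Otherwise condition (a) of Theorem~\ref{th:additive} would hold. Then $s$ would be a polynomial by (c),
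contrary to Theorem~\ref{th:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:centroid}]
The function $(n-1)\max(x,y)+\min(x,y)$ is continuous and strictly increasing in each variable, so $r$ is
continuous and truth-directed. Also,
$$
    r=\frac n2(t+f)+\frac{n-2}2|t-f|.
$$
The first term is strictly proper. The second is non-negative, and it vanishes on $\scr P$, as one sees by
pairing each event with its complement. So $r$ is strictly proper.

Let $p$ be the centroid of $K$ and let $d\le n-1$ be the dimension of $K$. Let $x_A=c_K(A)$ and $y_A=1-c_K(A^c)$
be the least and greatest values of $q(A)$ for $q\in K$. We use the classical Minkowski--Radon inequality
\begin{equation}\label{eq:centroid}
    p(A)\le\frac{(n-1)y_A+x_A}{n}.
\end{equation}
To verify it, note that for $0<\theta<1$ the set of $q\in K$ with $y_A-q(A)\ge\theta(y_A-x_A)$ contains a copy of
$K$ shrunk by the factor $1-\theta$ towards a minimizer of $q(A)$. So the mean of $y_A-q(A)$ over $K$ is at least
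$(y_A-x_A)\int_0^1(1-\theta)^d\,d\theta\ge(y_A-x_A)/n$.

By \eqref{eq:centroid} and convexity of the square,
$$
    r(p)(i)=\sum_{A\not\ni i}n\,p(A)^2\le\sum_{A\not\ni i}\bigl((n-1)y_A^2+x_A^2\bigr)=r(c_K)(i).
$$
Since $K$ has more than one member, $x_A<y_A$ for some $A$, and then the same holds for $A^c$. One of these two
events omits $i$, so the inequality is strict.
\end{proof}

Let $Z$ be the space of additive real set functions $z$ with $z(\Omega)=0$. Positive weights $(w_A)$ define an
inner product $\<v,v'\>_w=\sum_Aw_Av(A)v'(A)$ on $\R^{\scr A}$. A set function $v$ is orthogonal to $Z$ just in
case $\sum_Aw_Av(A)1_A$ is constant on $\Omega$.

\begin{lem}[Charnes, et al.~1988]\label{lem:shapley}
For every $c\in\scr C$, the function $\Sh(c)-c$ is orthogonal to $Z$ for the weights $\sigma_A$. Consequently, if
$c\notin\scr P$ and $\Sh(c)\in\scr P$, then $\Sh(c)$ strictly dominates $c$ under $\beta$.
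\end{lem}

\begin{proof}
By linearity it suffices to consider $v=\Sh(u_B)-u_B$. Let $G=\sum_A\sigma_Av(A)1_A$. Suppose $i\notin B$, and let
$z\in Z$ give mass $1$ to $i$ and $-1/(n-1)$ to each other point. For $S\subseteq\Omega\setminus\{i\}$ we have
$v(S\cup\{i\})=v(S)$, and this is zero if $S$ is $\varnothing$ or $\Omega\setminus\{i\}$. For all other such $S$,
$$
    \sigma_Sz(S)+\sigma_{S\cup\{i\}}z(S\cup\{i\})=0.
$$
Hence $\<v,z\>_\sigma=0$, which says that $G(i)$ is the average value of $G$. By symmetry $G$ is constant on $B$,
so it is constant on $\Omega$.

Now $\beta(c)(i)$ is the squared distance from $c$ to $u_{\{i\}}$, and $\Sh(c)-u_{\{i\}}\in Z$. So if
$\Sh(c)\in\scr P$, then $\beta(c)(i)=\beta(\Sh(c))(i)+\|\Sh(c)-c\|_\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $n\ge5$, and suppose that every lower probability is weakly dominated by a member of its core. Strict
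propriety makes $s$ injective on $\scr P$. In the interior of the given neighborhood, choose a regular $q$ where
the derivative of $s|_{\scr P}$ has maximal rank. By the constant rank theorem that rank is $n-1$. So the
derivative $D$ of $s$ at $q$ is injective on $Z$. Since $c\mapsto E_qs(c)$ has an interior minimum at $q$, we also
have $E_qDv=0$ for all $v$.

For a lower probability $c$ and $0<h<1$, the function $(1-h)q+hc$ is a lower probability with core
$(1-h)q+h\core(c)$. It is therefore weakly dominated by $(1-h)q+hx_h$ for some $x_h\in\core(c)$. Let
$\pi(c)\in\core(c)$ be a limit point of $x_h$ as $h\to0$. Then $D(\pi(c)-q)\le D(c-q)$ in every state. Both sides
have $q$-expectation zero, so they are equal. As $D$ is injective on $Z$, it follows that
$$
    \pi(c)=\sum_Bm_B\pi(u_B)\qquad\text{when } c=\sum_Bm_Bu_B.
$$
Let $\bar\pi(c)$ be the average of $\psi^{-1}\pi(\psi c)$ over the permutations $\psi$ of $\Omega$. Then
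$\bar\pi$ satisfies the same formula, and $\bar\pi(c)\in\core(c)$. Moreover, $\bar\pi(u_B)$ is concentrated on $B$
and invariant under permutations of $B$, so it is uniform on $B$. Thus $\Sh(c)=\bar\pi(c)\in\core(c)$ for every
lower probability $c$.

But let $c=c_K$, where $K$ is the convex hull of the uniform probabilities on $\{1,3\}$, $\{2,4\}$ and $\{2,5\}$.
Then $2c(A)\ge1$ just in case $A$ meets all three pairs, and $2c(A)=2$ just in case it contains them all. So, in
abbreviated notation,
\begin{align*}
    2c&=(u_1+u_3-u_{13})(u_2+u_{45}-u_{245})+u_{12345}\\
      &=u_{12}+u_{23}+u_{145}+u_{345}-u_{123}-u_{1245}-u_{1345}-u_{2345}+2u_{12345}.
\end{align*}
This gives $\Sh(c)(\{1,2\})=29/60<1/2=c(\{1,2\})$, a contradiction.

Now let $n\le4$ and let $c$ be a lower probability. By Lemma~\ref{lem:shapley} we need only check that
$\Sh(c)\ge c$. For disjoint $A$ and $B$,
\begin{equation}\label{eq:super}
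    c(A)+c(B)\le c(A\cup B)\le c(A)+1-c(B^c).
\end{equation}
By Shapley's formula, $\Sh(c)(\{i\})$ is the mean of $c(A\cup\{i\})-c(A)$, where $A$ is the set of predecessors of
$i$ in a uniformly random ordering. So it lies between $c(\{i\})$ and $1-c(\Omega\setminus\{i\})$. This settles
events of size $1$ or $n-1$, leaving pairs when $n=4$. There the same formula gives
\begin{align*}
    6\Sh(c)(12)={}&[c(1)+1-c(134)]+[c(2)+1-c(234)]+[1-c(34)]\\
        &+[c(123)-c(3)]+[c(124)-c(4)]+c(12),
\end{align*}
and each bracket is at least $c(12)$ by \eqref{eq:super}.
\end{proof}

To prove Theorem~\ref{th:additive}, we first show that (a) forces the rule to be smooth, and then determine it by
linearizing. Let $s$ be continuous, strictly proper and additive. Varying one credence at a time shows that each
$s_A$ is a continuous strictly proper rule for a single event. By Proposition~2 of Predd, et al.~(2009), there is
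then a strictly convex function $\varphi_A$, differentiable on $(0,1)$, with
$s_A(x,v)=-\varphi_A(x)-\varphi_A'(x)(v-x)$ for $0<x<1$. The function $F_A=\varphi_A'$ is continuous and strictly
increasing. Its Stieltjes measure $\mu_A$ on $(0,1)$ is thus atomless, finite on compact sets and positive on
non-degenerate intervals, and
\begin{equation}\label{eq:integral}
    s_A(x,v)-s_A(y,v)=\int_x^y(v-\xi)\,d\mu_A(\xi)\qquad(0<x\le y<1).
\end{equation}
For $c\in(0,1)^{\scr A}$, define
$$
    \Phi(c)=\sum_AF_A(c(A))1_A\in\R^\Omega.
$$
Write $\osc_NG$ for the difference between the greatest and least values of $G$ on $N\subseteq\Omega$, and
$\osc G$ when $N=\Omega$.

Whenever a state $i$ has been fixed, put $N=\Omega\setminus\{i\}$ and $Z_i=\{z\in Z:z(\{i\})=0\}$. For a non-empty
proper subset $S$ of $N$, put
\begin{equation}\label{eq:bump}
    v_S=\sum_{S\subseteq B\subseteq N}(-1)^{|B\setminus S|}u_B.
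\end{equation}
The coefficients sum to zero, and $v_S$ equals $1$ at $S$ and at $S\cup\{i\}$ and vanishes at every other event.

\begin{lem}\label{lem:osc}
Let $c$ be a belief function with $c(\{j\})\ge\eta>0$ for all $j$. If $p\in\core(c)$ weakly dominates $c$ and
$p(A)-c(A)\le\eps$ for all $A$, then
$$
    \osc(\Phi(p)-\Phi(c))\le\frac\eps\eta\sum_A\mu_A([c(A),p(A)]).
$$
\end{lem}

\begin{lem}\label{lem:sign}
There is a constant $C_n$ such that if $p$ and $p'$ are regular probabilities with $p(\{i\})=p'(\{i\})$, and
$\Gamma=\Phi(p')-\Phi(p)$, then $\osc\Gamma\le C_n\osc_N\Gamma$.
\end{lem}

Lemma~\ref{lem:sign} is a version of the fact that weighted least squares projections are bounded independently
of the weights (Stewart 1989).

For the next lemma, partition $\Omega$ into $\{i\}$ and two non-empty sets $S$ and $R$. Given $h>0$, let
$I_k=[kh,(k+1)h]$ and
$$
    a_k=\frac{\mu_S(I_k)}h,\quad \bar a_k=\frac{\mu_{S^c}(1-I_k)}h,\quad
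    b_l=\frac{\mu_R(I_l)}h,\quad \bar b_l=\frac{\mu_{R^c}(1-I_l)}h.
$$
Put $T=2^n$ and $L=T+2$, and let
$$
    M_k=\sum_{|j-k|\le L}(a_j+\bar a_j),\qquad Q_l=\sum_{|j-l|\le L}(b_j+\bar b_j).
$$
From now on $h$ is sufficiently small, and $C$ denotes a constant, not always the same, that is independent of
$h$ and of the indices.

\begin{lem}\label{lem:product}
Assume condition (a) of Theorem~\ref{th:additive}. Let $X,Y\subseteq(0,1)$ be non-degenerate compact intervals with
$\max X+\max Y<1$. If $kh\in X$, $lh\in Y$ and $\tau\in\{T,T+1\}$, then
$$
    |a_kb_l-\bar a_{k+\tau}\bar b_{l+\tau}|\le Ch(1+M_k+Q_l)^2.
$$
\end{lem}

\begin{lem}\label{lem:density}
If $n\ge3$ and condition (a) holds, then every $\mu_A$ has a continuous density on $(0,1)$.
\end{lem}

\begin{lem}\label{lem:weights}
Let $n\ge5$ and let $(w_A)$ be positive weights. Suppose that for each non-empty $B$ there is a probability $x_B$
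concentrated on $B$ such that $x_B-u_B$ is orthogonal to $Z$ for these weights. Then $w_A/\sigma_A$ does not
depend on $A$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
By \eqref{eq:integral}, the non-negative function $s(c)-s(p)$ differs from $\Phi(p)-\Phi(c)$ by a constant, and its
$p$-expectation is
$$
    \sum_A\int_{c(A)}^{p(A)}(p(A)-\xi)\,d\mu_A(\xi)\le\eps\sum_A\mu_A([c(A),p(A)]).
$$
As $p$ gives each state mass at least $\eta$, the function is at most $1/\eta$ times its expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Only finitely many patterns of signs $+$, $-$, $0$ occur among the families $(z(A))_{A\in\scr A}$ with $z\in Z_i$.
Fix a representative in $Z_i$ of each, and let $z$ represent the pattern of $p'-p$. The number
$\gamma_A=F_A(p'(A))-F_A(p(A))$ has the same sign as $z(A)$. Therefore
$$
    \sum_A|\gamma_A|\,|z(A)|=\sum_{j\in N}\Gamma(j)z(\{j\})\le\osc_N\Gamma\cdot\sum_{j\in N}|z(\{j\})|.
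$$
Since $\gamma_A=0$ when $z(A)=0$, and there are finitely many representatives, each $|\gamma_A|$ is at most a
constant times $\osc_N\Gamma$. Finally, $\Gamma=\sum_A\gamma_A1_A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Put $y=1-(k+l+\tau+1)h$. We first choose a measure $q$ on $\Omega$ with $q(S)=kh$, $q(R)=lh$ and $q(\{i\})=y$.
Divide the mass of $S$ among its points according to a random vector, uniformly distributed over the probability
vectors on $S$ with all entries at least $1/(2n)$. Do the same independently for $R$. All points then have mass
at least some $\eta>0$ independent of $h$, $k$ and $l$, and the intervals $J_A=[q(A),q(A)+Lh]$ lie in a fixed
compact subset of $(0,1)$. If $A$ is not a union of cells of the partition, then $q(A)$ has a density bounded by
$C$, so by Fubini's theorem the expectation of $\mu_A(J_A)$ is at most $Ch$. Fix a $q$ for which the sum of
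$\mu_A(J_A)$ over all such $A$ is at most $Ch$. The four events $S$, $S^c$, $R$, $R^c$ contribute at most
$h(M_k+Q_l)$, so
\begin{equation}\label{eq:mass}
    \sum_{A\ne\{i\},N}\mu_A(J_A)\le Ch(1+M_k+Q_l).
\end{equation}

Let $u$ be the average of the $u_B$ over those $B\subseteq N$ that meet both $S$ and $R$. For
$\eps,\eps'\in[0,h]$, let
$$
    c_{\eps,\eps'}=q+(\tau+1)hu+\eps v_S+\eps'v_R.
$$
In the second term, each $u_B$ that occurs has coefficient greater than $2h$. By \eqref{eq:bump}, the last two
terms have negative coefficients only at such $B$, and each of these is at least $-h$. So $c_{\eps,\eps'}$ is a
belief function. If $p$ is in its core, then $p-q$ is a measure of total mass $(\tau+1)h$, and so
$[c_{\eps,\eps'}(A),p(A)]\subseteq J_A$ for all $A$. Also $c_{\eps,\eps'}$ takes the values $y$ and $1-y$ at $\{i\}$
and $N$, so $p$ agrees with it there. By (a), Lemma~\ref{lem:osc} and \eqref{eq:mass}, there is thus a regular
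probability $p$ with
\begin{equation}\label{eq:approx}
    p(\{i\})=y,\qquad \osc(\Phi(p)-\Phi(c_{\eps,\eps'}))\le Ce,
\end{equation}
where $e=h^2(1+M_k+Q_l)$.

For subintervals $U,V$ of $[0,h]$, define
\begin{align*}
    \nu_1(U)&=\mu_S(kh+U)+\mu_{S\cup\{i\}}(kh+y+U),\\
    \nu_2(V)&=\mu_R(lh+V)+\mu_{R\cup\{i\}}(lh+y+V).
\end{align*}
Suppose $\nu_1(U)=\nu_2(V)$. Let $\Delta$ be the change in $\Phi(c_{\eps,\eps'})$ as $(\eps,\eps')$ moves from the
left endpoints of $U$ and $V$ to their right endpoints, and let $\Gamma$ be the corresponding change in $\Phi(p)$.
Then $\osc(\Gamma-\Delta)\le Ce$ by \eqref{eq:approx}. But $\Delta$ has the constant value $\nu_1(U)$ on $N$, so
$\osc_N\Gamma\le Ce$. Lemma~\ref{lem:sign} gives $\osc\Gamma\le Ce$, and hence $\osc\Delta\le Ce$. Evaluating
$\Delta$ at $i$, we get
\begin{equation}\label{eq:balance}
    |\mu_S(kh+U)-\mu_{R\cup\{i\}}(lh+y+V)|\le Ce.
\end{equation}

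Let $m_1$ and $m_2$ be the total masses of $\nu_1$ and $\nu_2$. Define $1$-Lipschitz functions $g_1$ on $[0,m_1]$
and $g_2$ on $[0,m_2]$ by
$$
    g_1(\nu_1([0,\eps]))=\mu_S(kh+[0,\eps]),\qquad g_2(\nu_2([0,\eps]))=\mu_{R\cup\{i\}}(lh+y+[0,\eps]).
$$
By \eqref{eq:balance}, their increments over any two intervals of equal length differ by at most $Ce$. Integrate
$g_1'(\xi_1)-g_2'(\xi_2)$ over $[0,m_1]\times[0,m_2]$, integrating first along the segments on which $\xi_1-\xi_2$
is constant. This yields
$$
    |m_2g_1(m_1)-m_1g_2(m_2)|\le C(m_1+m_2)e.
$$
Since $S\cup\{i\}=R^c$ and $R\cup\{i\}=S^c$, we have $g_1(m_1)=ha_k$, $g_2(m_2)=h\bar a_{k+\tau}$,
$m_1=h(a_k+\bar b_{l+\tau})$ and $m_2=h(b_l+\bar a_{k+\tau})$. So the left side is
$h^2|a_kb_l-\bar a_{k+\tau}\bar b_{l+\tau}|$, while $m_1+m_2\le h(M_k+Q_l)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Take $S$, $R$, $X$ and $Y$ as in Lemma~\ref{lem:product}. Because the measures are atomless and finite on compact
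sets, $hM_k$ and $hQ_l$ tend to zero uniformly as $h\to0$, while $\sum_khM_k$ and $\sum_lhQ_l$ remain bounded.
Multiply the inequality of Lemma~\ref{lem:product} by $h^2$, sum over $kh\in X'$ and $lh\in Y'$ for subintervals
$X'\subseteq X$ and $Y'\subseteq Y$, and let $h\to0$. We get
$$
    \mu_S(X')\mu_R(Y')=\mu_{S^c}(1-X')\mu_{R^c}(1-Y').
$$
Thus there is a $\gamma>0$ such that the reflection of $\mu_{S^c}$ is $\gamma\mu_S$ on $X$ and the reflection of
$\mu_{R^c}$ is $\mu_R/\gamma$ on $Y$. Every event in $\scr A$ is $S$ or $S^c$ for a suitable partition, and $X$ can
be any non-degenerate compact interval in $(0,1)$. So it suffices to show that $\mu_S$ has a continuous density
on $X$.

The above also applies to slightly larger intervals, on which we therefore have $\bar a_k\bar b_l=a_kb_l$. Compare
the two values of $\tau$ in Lemma~\ref{lem:product} and shift the indices by $T$. We obtain $\zeta>0$ such that
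\begin{equation}\label{eq:shift}
    |a_kb_l-a_{k+1}b_{l+1}|\le Ch(1+M^*_k+Q^*_l)^2
\end{equation}
whenever $kh$ and $lh$ are within $2\zeta$ of $X$ and $Y$ respectively, where $M^*_k=\sum_{|j-k|\le2L}a_j$ and
$Q^*_l=\sum_{|j-l|\le2L}b_j$. Let $X_1$ and $X_2$ be the closed $\zeta$- and $2\zeta$-neighborhoods of $X$. We
will turn \eqref{eq:shift} into a recurrence for $a_k$, and deduce first a bound and then a Lipschitz estimate.

The sum of $ha_k$ over $kh\in X$ tends to $\mu_S(X)>0$, while the sum of $h(1+M^*_k)$ is bounded. The same goes
for $Y$. So there is a $\delta\in(0,1)$, independent of $h$, for which we can choose $k_0h\in X$ and $l_0h\in Y$ with
$$
    a_{k_0}\ge\delta(1+M^*_{k_0}),\qquad b_{l_0}\ge\delta(1+Q^*_{l_0}).
$$
Both of these numbers are at least $\delta$ and are $o(1/h)$. So at $(k_0,l_0)$ the right side of
\eqref{eq:shift} is at most $Ch(a_{k_0}+b_{l_0})^2=o(a_{k_0}b_{l_0})$, whence
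$a_{k_0+1}b_{l_0+1}\ge a_{k_0}b_{l_0}/2$. We also have $a_{k_0+1}\le a_{k_0}/\delta$ and
$b_{l_0+1}\le b_{l_0}/\delta$. Put $\rho=b_{l_0}$ and $\kappa=b_{l_0}/b_{l_0+1}$. These depend on $h$, but
$\rho\ge\delta$ and $\delta\le\kappa\le2/\delta$. Taking $l=l_0$ in \eqref{eq:shift} gives, uniformly for
$kh\in X_2$,
\begin{equation}\label{eq:rec}
    |a_{k+1}-\kappa a_k|\le Ch(\rho+M^*_k)^2/\rho=o(\rho+M^*_k).
\end{equation}

Next we remove the distant terms from the error. Let $z_k=\rho+a_k$ and $\Lambda=4/\delta$. Given $kh\in X_1$,
choose $j$ to maximize $\Lambda^{-|j-k|}z_j$ subject to $jh\in X_2$. Since $z_j/z_k\le C/h$, we have
$|j-k|=O(\log(1/h))$, so all indices $j'$ within $2L+1$ of $j$ satisfy $j'h\in X_2$. For these, maximality gives
$z_{j'}\le\Lambda^{|j'-j|}z_j$. Hence $\rho+M^*_j$ and $\rho+M^*_{j-1}$ are at most $Cz_j$. Applying
\eqref{eq:rec} at $j$ and at $j-1$, we get
$$
    z_{j\pm1}\ge(\delta/2-o(1))z_j>z_j/\Lambda.
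$$
If $j\ne k$, the neighbor of $j$ nearer to $k$ would contradict maximality. So $j=k$. It follows that
$\rho+M^*_k\le Cz_k$ and $z_k\le\Lambda z_{k+1}$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
    |a_{k+1}-\kappa a_k|\le C_1hz_kz_{k+1}/\rho\qquad(kh\in X_1)
\end{equation}
for a constant $C_1>0$.

If $\kappa\ge1$, then \eqref{eq:rec2} gives $\rho/z_{k+1}\le\rho/z_k+C_1h$. If $\kappa<1$, it gives
$\rho/z_k\le\rho/z_{k+1}+C_1h$. Let $\zeta'=\min(\zeta,1/(4C_1))$. For one of the two choices of sign, we thus have
$$
    \rho/z_{k\pm j}\le\rho/z_k+C_1jh\qquad(kh\in X,\ 0\le jh\le\zeta').
$$
Suppose $kh\in X$ and $a_k\ge\rho$. Then the right side is at most $3/4$, so $a_{k\pm j}\ge z_{k\pm j}/4$ and
$$
    C\ge h\sum_{0\le jh\le\zeta'}a_{k\pm j}\ge\frac\rho4\int_0^{\zeta'}\frac{d\xi}{\rho/z_k+C_1\xi}
     =\frac{\rho}{4C_1}\log\Bigl(1+\frac{C_1\zeta'z_k}{\rho}\Bigr).
$$
As $z_k/\rho\ge2$, this bounds $\rho$, and as $\rho\ge\delta$, it bounds $z_k/\rho$. We have shown for $kh\in X$
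that $a_k\ge b_{l_0}$ implies $a_k\le C$. Symmetrically, for $lh\in Y$, $b_l\ge a_{k_0}$ implies $b_l\le C$. In
particular the larger of $a_{k_0}$ and $b_{l_0}$ is bounded. So $\rho\le C$, and $a_k\le C$ for all $kh\in X$.

Now \eqref{eq:rec} and the bound $\rho+M^*_k\le Cz_k$ give $a_{k+1}=\kappa a_k+O(h)$ for $kh\in X$. Summing over
these $k$ yields $(\kappa-1)\sum_ka_k=O(1)$. Since $\sum_ka_k\ge1/(Ch)$, we get $\kappa=1+O(h)$, and so
$|a_{k+1}-a_k|\le Ch$. The piecewise linear functions taking the value $a_k$ at each $kh\in X$, extended as
constants to the ends of $X$, are therefore uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli
theorem they converge uniformly along some sequence $h\to0$, and the limit is a continuous density for $\mu_S$
on $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix $i$. As $Z_i$ has codimension one in $Z$, there is a $z\in Z$ orthogonal to $Z_i$ with $z(\{i\})=1$. Let $S$ be
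a non-empty proper subset of $N$. Replacing each $u_B$ in \eqref{eq:bump} by $x_B$ produces an element $x$ of
$Z_i$, and so $\<v_S,z\>_w=\<x,z\>_w=0$. Let $\alpha_i$ be the restriction of $-z$ to subsets of $N$. It is
additive with total mass $1$, and the equation $\<v_S,z\>_w=0$ says that
\begin{equation}\label{eq:alpha}
    \alpha_i(S)=\frac{w_{S\cup\{i\}}}{w_S+w_{S\cup\{i\}}}\in(0,1).
\end{equation}
Write $\alpha_{ij}=\alpha_i(\{j\})$.

Now fix $i\ne j$, and partition $H=\Omega\setminus\{i,j\}$ into non-empty sets $S$ and $R$. Applying
\eqref{eq:alpha} to $S$ and to $S\cup\{j\}$, and using $\alpha_i(S)+\alpha_i(R)+\alpha_{ij}=1$, we get
$$
    \frac{w_S\,w_{S\cup\{i,j\}}}{w_{S\cup\{i\}}w_{S\cup\{j\}}}
    =\frac{(1-\alpha_i(S))(1-\alpha_i(R))}{\alpha_i(S)\alpha_i(R)}
    =1+\frac{\alpha_{ij}}{\alpha_i(S)\alpha_i(R)}.
$$
The left side is symmetric in $i$ and $j$, so
$$
    \alpha_i(S)\alpha_i(R)/\alpha_{ij}=\alpha_j(S)\alpha_j(R)/\alpha_{ji}.
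$$
For distinct $k,l\in H$, add these equations for $S=\{k\}$ and $S=\{l\}$ and subtract the one for $S=\{k,l\}$,
which is available because $|H|\ge3$. The result is
$\alpha_{ik}\alpha_{il}/\alpha_{ij}=\alpha_{jk}\alpha_{jl}/\alpha_{ji}$. So the positive ratios
$\theta_k=\alpha_{ik}/\alpha_{jk}$ satisfy $\theta_k\theta_l=\alpha_{ij}/\alpha_{ji}$ for all distinct $k,l\in H$.
Since $|H|\ge3$, they have a common value $\theta$. Thus
$$
    \alpha_{ij}=\theta^2\alpha_{ji},\qquad 1-\alpha_{ij}=\alpha_i(H)=\theta(1-\alpha_{ji}).
$$
Adding these equations shows that neither $\theta>1$ nor $\theta<1$ is possible. Hence $\alpha_{ij}=\alpha_{ji}$ and
$\alpha_{ik}=\alpha_{jk}$ for all distinct $i,j,k$. It follows that $\alpha_{ki}=\alpha_{kj}$, so each $\alpha_k$
is uniform. Then \eqref{eq:alpha} gives
$$
    \frac{w_{S\cup\{i\}}}{w_S}=\frac{|S|}{n-1-|S|}=\frac{\sigma_{S\cup\{i\}}}{\sigma_S}.
$$
This suffices, since one can pass between any two members of $\scr A$ by adding and removing single points
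without leaving $\scr A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:additive}]
Lemma~\ref{lem:shapley} shows that (c) implies (b). And (b) implies (a), because the Shapley value of a belief
function is in its core and a probability weakly dominates itself.

Assume (a), and let $W_A$ be the continuous density of $\mu_A$ given by Lemma~\ref{lem:density}. It is positive on
an open dense subset of $(0,1)$. So for a dense set of regular probabilities $q$, the weights $w_A=W_A(q(A))$ are
all positive. Fix such a $q$ and a non-empty $B$. The belief function $c_h=(1-h)q+hu_B$ is weakly dominated by
some $p_h=(1-h)q+hx_h$, where $x_h$ is a probability concentrated on $B$. By Lemma~\ref{lem:osc},
$\osc(\Phi(p_h)-\Phi(c_h))=O(h^2)$. Divide by $h$ and pass to a limit point $x_B$ of $x_h$ as $h\to0$. We find that
$$
    \sum_Aw_A\,(x_B(A)-u_B(A))\,1_A
$$
is constant. By Lemma~\ref{lem:weights}, $W_A(q(A))/\sigma_A$ does not depend on $A$. By continuity, this holds for
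every regular $q$.

In particular, $W_{\{1\}}(x)=W_{\{2\}}(y)$ whenever $x,y>0$ and $x+y<1$. Any two values of $x$ can be paired with the
same small $y$, so $W_{\{1\}}$ is constant. Hence there is a $\lambda>0$ with $W_A=2\lambda\sigma_A$ on $(0,1)$ for
all $A$. By \eqref{eq:integral}, $s_A(x,v)-\lambda\sigma_A(x-v)^2$ does not depend on $x\in(0,1)$, and continuity
extends this to $[0,1]$. Summing over $A$ gives (c).
\end{proof}

Finally, here is the promised example for $n=4$. Choose positive numbers $\alpha_{ij}=\alpha_{ji}$ that agree on
complementary pairs and satisfy $\alpha_{12}+\alpha_{13}+\alpha_{14}=1$. Consider the Brier score with weight
$w_{\{i,j\}}=\alpha_{ij}/(1-\alpha_{ij})$ on each pair and weight $1$ on the other events of $\scr A$. If $|B|\ne3$,
let $x_B$ be uniform on $B$. If $B=\Omega\setminus\{i\}$, let $x_B(\{j\})=(1+\alpha_{ij})/4$ for $j\in B$ and
$x_B(\{i\})=0$. In each case $G=\sum_Aw_A(x_B(A)-u_B(A))1_A$ is constant. For $|B|=1$ it vanishes. For $|B|=2$,
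complementary events have equal coefficients. For $B=\Omega$, it is invariant under the double transpositions.
For $B=\Omega\setminus\{i\}$, pairing complementary events shows that up to a constant it equals
$$
    \sum_{j\ne i}\frac{\alpha_{ij}-1}2\bigl(1_{\{j\}}+w_{\{i,j\}}1_{\{i,j\}}\bigr)=-\frac12.
$$
As in Lemma~\ref{lem:shapley}, each belief function $\sum_Bm_Bu_B$ outside $\scr P$ is then strictly dominated by the
member $\sum_Bm_Bx_B$ of its core. So (a) holds, but (c) fails unless every $\alpha_{ij}$ is $1/3$.

\end{document}
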